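# How large must an optimal estimate be? Hilbert norm versus risk in RKHS regression under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift with likelihood ratio at most $B$, kernel ridge regression (KRR) is minimax optimal over the unit ball of a reproducing kernel Hilbert space, yet the optimally tuned estimate can lie far outside that ball. We ask whether this is forced. We determine, up to universal constants, the smallest target risk attainable by an estimator of Hilbert norm $R$ that is not told the target distribution. There is a critical radius $R_*$, of the order of the worst-case norm of KRR, such that every rate-optimal estimator has norm at least of order $R_*$. For polynomially decaying spectra, $R_*$ is polynomially large, and an estimator of norm $R$ loses a factor of order exactly $\log(e+R_*^2/R^2)$ in sample size. The whole trade-off is attained by a convex program that refits KRR inside a tube whose width is set by the leverage scores. The same law holds for Sobolev regression with a uniform source, where $R_*^2=B$. Constrained least squares is polynomially sub-optimal for every choice of its radius. Finally, if the shift is bounded only in covariance, then a small norm has a polynomial price, and least squares becomes optimal among estimators with values in the unit ball.

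## 1 Introduction

When a regression function is known to lie in a closed convex set, there is usually no reason to report an estimate outside that set. Projecting onto the set, in the norm that defines the loss, can only reduce the error. For the unit ball of a reproducing kernel Hilbert space (RKHS), staying inside has a further benefit: the estimate inherits the bounds on size and smoothness that hold for the truth.

Under covariate shift, the loss is the $L^2(Q)$-error for a target distribution $Q$, while the covariates are sampled from a source distribution $P$. If $Q$ is unknown, then so is the projection. Ma, Pathak and Wainwright [9] showed that when $dQ/dP\le B$, kernel ridge regression (KRR) attains the minimax rate using only $B$ and the decay of the kernel eigenvalues. They also showed that least squares over the unit ball does not. In explaining this contrast, they observed numerically that the Hilbert norm of the optimally tuned KRR estimate grows polynomially with $B$.

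This observation raises a question about all estimators. *Must an optimal estimate be much rougher than the function that it estimates?* More precisely, what is the best risk available at a prescribed Hilbert norm, and which procedure attains it?

### 1.1 Contributions and overview

We begin with bounded likelihood ratios. We introduce the *tube estimator*, which converts the KRR fit into a function of norm at most any prescribed $R\ge1$, and we bound its risk in Theorem 1. Theorem 2 gives a matching lower bound for all estimators, including those that know $P$. The bounds agree up to universal constants for every sample size, every $B\ge2$, every $R$, and arbitrary spectral decay.

Corollary 1 draws two conclusions. Norm inflation is necessary: no rate-optimal estimator has a smaller order of norm than KRR. On the other hand, all of this polynomial inflation can be removed at a logarithmic cost in risk. Theorem 3 establishes the same trade-off for a fixed classical model, periodic Sobolev regression with uniform covariates.

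Theorem 4 shows that constrained least squares is far from this trade-off. We find its exact worst-case rate over the unit ball, and prove that no other radius makes it optimal. For eigenvalues decaying as $j^{-2}$, the lower bound $B^3/n^2$ of [9] improves to the sharp rate $\min\{1,B/\sqrt n\}$.

We then assume only that the target covariance is at most $B$ times the source covariance. This is the one consequence of the likelihood ratio bound used in the analysis of KRR in [9], and it gives the same minimax rate. Theorem 5 shows that the two assumptions have polynomially different rates once the norm of the estimate is restricted.

### 1.2 Related work

The guarantees of [9] have been extended to general losses [6], other weighting schemes and misspecification [7], and spectral algorithms [5]. Wang [16] uses unlabeled target data to tune KRR. Lei et al. [8] and Pathak et al. [12] study the minimax risk for a given target. None of these results restricts the norm of the estimate, and for a known target the restriction is free. Pathak and Ma [11] prove that no tuning makes the Lasso optimal over a fixed-design analogue of the $B$-bounded family. Theorem 4 is in that spirit, whereas our other lower bounds cover all procedures.

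Gaps between estimators that stay in a ball and those that may leave it are known for linear prediction without a correctly specified model [13, 15]. Our model is convex and correctly specified, its noise is Gaussian, and the law of the design may be known. The gap is caused only by ignorance of the target.

Two results from function estimation are close in spirit. Donoho [4] showed that wavelet soft thresholding gives an estimate as smooth as the truth, at a logarithmic cost in risk. Cai, Low and Zhao [1] showed that globally optimal estimators over a Besov ball can be forced to lose a logarithm at a point. Our estimator can be viewed as a basis-free form of soft thresholding. It uses the insensitive loss of support vector regression [14], along with the familiar idea of choosing the simplest function within a tube, as in [3].

**Notation.** The symbols $c,c_1,c_2,\lesssim,\gtrsim,\asymp$ involve only universal constants, except in Theorem 3 and its proof, where they may depend on $\alpha$. We write $[k]=\{1,\dots,k\}$, and $T_+$ for the positive part of a number or a self-adjoint operator.

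## 2 Background and problem formulation

### 2.1 Regression under a bounded shift

Let $\mathcal H$ be a separable RKHS whose measurable kernel satisfies $K(x,x)\le1$, and put $K_x=K(x,\cdot)$. We observe
$$y_i=f^\star(x_i)+w_i,\qquad i\in[n],$$
where $\|f^\star\|_{\mathcal H}\le1$, and the variables $x_i\sim P$ and $w_i\sim N(0,\sigma^2)$ are all independent. We assume $\sigma\ge1$, which is the large noise regime of [9]. The loss is $\|\hat f-f^\star\|_Q^2=\int(\hat f-f^\star)^2dQ$. A target $Q$ is *$B$-bounded* if $\rho=dQ/dP$ exists and is at most $B$.

The KRR estimate and the constrained least-squares estimate are
$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2\Big\},\qquad \hat f^{\rm erm}_R\in\arg\min_{\|f\|_{\mathcal H}\le R}\sum_i(f(x_i)-y_i)^2 .$$

### 2.2 Kernels and their effective dimensions

For a finite measure $\nu$, define the covariance operator and the effective dimension
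$$\Sigma_\nu=\int K_x\otimes K_x\,d\nu(x),\qquad N_\nu(u)=\operatorname{tr}\big(\Sigma_\nu(\Sigma_\nu+u)^{-1}\big).$$
If $\Sigma_\nu$ has eigenvalues $s_j$, then
$$N_\nu(u)\le\sum_j\min\{1,s_j/u\}\le2N_\nu(u).\tag{1}$$

A *profile* is a nonincreasing function $d$ on $(0,1]$ such that $d(1)=1$ and $u\,d(u)$ is nondecreasing. Profiles are continuous and satisfy $1\le d(u)\le1/u$. Any eigenvalue sequence with $\sum_j\mu_j\le1$ gives the profile $\min\{1/u,\,1+\sum_j\mu_j/(\mu_j+u)\}$. Decay of order $j^{-2\alpha}$ corresponds to $d(u)=u^{-1/(2\alpha)}$.

Fix a target profile $d$ and a source profile $D\ge d$. The pair $(K,P)$ is *admissible* if $N_P\le D$ on $(0,1]$. A target $Q$ is *admissible* for this pair if it is $B$-bounded and $N_Q\le d$ on $(0,1]$. The choice $D(u)=1/u$ places no restriction on the source, as in [9].

### 2.3 Minimax risk at a given norm

An $\mathcal H$-valued estimator has *size $R$* if $\mathbb E\|\hat f\|_{\mathcal H}^2\le R^2$ for every $f^\star$ in the unit ball. For $R\in[1,\infty]$, define
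$$\mathsf M(R)=\sup_{(K,P)}\ \inf_{\hat f\text{ of size }R}\ \sup_{Q,\ \|f^\star\|_{\mathcal H}\le1}\mathbb E\|\hat f-f^\star\|_Q^2,\tag{2}$$
where $(K,P)$ and $Q$ are admissible. The estimator may depend on everything except $Q$ and $f^\star$. Thus $\mathsf M(\infty)$ is the unrestricted minimax risk, and $\mathsf M(1)$ is the risk of estimators that are as smooth as the truth.

## 3 The trade-off for bounded likelihood ratios

### 3.1 Refitting inside a tube controls the norm

Let $G=(K(x_i,x_j))_{i,j}$, and let $A=G(G+n\lambda I)^{-1}$ be the hat matrix of KRR. Set
$$t=\log\Big(1+\frac{4\sigma^2\operatorname{tr}A}{n\lambda R^2}\Big),\qquad\tau_i=\sigma\sqrt{2tA_{ii}}.$$
The *tube estimate* is
$$\hat f_{\lambda,R}=\arg\min_{\|f\|_{\mathcal H}\le R}\Big\{\frac1n\sum_{i=1}^n\big(|f(x_i)-\hat f_\lambda(x_i)|-\tau_i\big)_+^2+\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{3}$$
By the representer theorem, this is a convex program in $n$ variables. It uses neither $P$ nor $Q$, and its solution always has norm at most $R$.

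**Theorem 1.** *Let $\lambda\ge\sigma^2/n$ and $R\in[1,\infty]$. For every source $P$, every $B\ge1$ and every $B$-bounded target $Q$,*
$$\mathbb E\|\hat f_{\lambda,R}-f^\star\|_Q^2\lesssim\lambda B+\frac{\sigma^2B}{n}\,N_Q(\lambda B)\,\log\Big(e+\frac{\sigma^2N_P(\lambda)}{n\lambda R^2}\Big).$$

The proof is in Section 5.1.

Without the logarithm, this is the bound for KRR from [9]. To interpret the logarithm, we note the bound
$$\mathbb E\|\hat f_\lambda\|_{\mathcal H}^2\le1+\frac{2\sigma^2N_P(\lambda)}{n\lambda},\tag{4}$$
also proved in Section 5.1. The excess norm of KRR comes from noise spread over $N_P(\lambda)$ directions, of which a given target sees only $N_Q(\lambda B)$. A tube of $\sqrt{2t}$ standard deviations reduces the excess squared norm by a factor $e^{-t}$, while it multiplies the variance under each target by only about $1+t$.

### 3.2 The tube estimator is optimal at every radius

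Let $\lambda_R$ be the largest $\lambda\in(0,1/B]$ such that
$$n\lambda\le\sigma^2\,d(\lambda B)\,\log\Big(e+\frac{\sigma^2D(\lambda)}{n\lambda R^2}\Big).\tag{5}$$

**Theorem 2.** *For all profiles $d\le D$, and all $n\ge1$, $B\ge2$ and $R\in[1,\infty]$,*
$$\mathsf M(R)\asymp B\lambda_R.$$

The upper bound follows from Theorem 1. If $\lambda_R<1/B$, then (5) holds with equality, so $\lambda_R\ge\sigma^2/n$ and $\hat f_{\lambda_R,R}$ has risk $\lesssim B\lambda_R$. If $\lambda_R=1/B$, the zero estimator suffices. The lower bound is proved in Appendix A.

Define the *critical radius* and the associated logarithm by
$$R_*^2=\frac{\sigma^2D(\lambda_\infty)}{n\lambda_\infty}\ge1,\qquad L_R=\log\Big(e+\frac{R_*^2}{R^2}\Big).$$

**Corollary 1.** *Let $B\ge2$.*

*(a) For any profiles, if $\lambda_R<1/B$, then $\sqrt{L_R}\lesssim\mathsf M(R)/\mathsf M(\infty)\lesssim L_R$.*

*(b) Let $\sigma=1$, $B\le n$, $d(u)=u^{-1/(2\alpha)}$ and $D(u)=u^{-1/(2\beta)}$, where $\frac12\le\beta\le\alpha$. Put $\delta_n^2=(B/n)^{2\alpha/(2\alpha+1)}$. Then*
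$$R_*^2=B^{\frac1{2\beta}}\,\delta_n^{\frac1\alpha-\frac1\beta},\qquad\mathsf M(R)\asymp\min\Big\{1,\Big(\frac{BL_R}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}\Big\}.$$

*Proof.* (a) Let $x=\lambda_R/\lambda_\infty\ge1$. Dividing the two equalities in (5) gives
$$x=\frac{d(x\lambda_\infty B)}{d(\lambda_\infty B)}\log\Big(e+\frac{R_*^2}{xR^2}\cdot\frac{D(x\lambda_\infty)}{D(\lambda_\infty)}\Big).$$
Both ratios of profiles lie in $[1/x,1]$. Hence $x\le L_R$, and $x^2\ge L_R-2\log x\ge L_R-x^2$.

(b) Here $\lambda_\infty=\delta_n^2/B$, which gives $R_*$. With $\lambda=x\lambda_\infty$ and $y=x^{1+1/(2\alpha)}$, equality in (5) reads
$$y=\log\big(e+x^{-1-1/(2\beta)}R_*^2/R^2\big).$$
At the root, $1\le x^{1+1/(2\beta)}\le y^2$. Thus $L_R-2\log y\le y\le L_R$, and so $y\in[L_R/3,L_R]$. Finally, $B\lambda_R=\min\{1,x\delta_n^2\}$. ∎

Consequently, along any sequence of problems with $\mathsf M(\infty)\to0$, **the minimax rate is attainable at size $R$ if and only if $R\gtrsim R_*$**. By (4), KRR with parameter $\lambda_\infty$ has size $\sqrt3R_*$. Its norm, although large, is of the smallest order that an optimal estimator can have.

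### 3.3 The same law for a fixed Sobolev kernel

Definition (2) takes a supremum over kernels and sources, but the phenomenon does not depend on this. For an integer $\alpha\ge1$, let $\mathcal H$ be the Sobolev space on the circle $\mathbb R/\mathbb Z$ with
$$\|f\|_{\mathcal H}^2=2\int\big\{f^2+(f^{(\alpha)})^2\big\}.$$
The factor 2 ensures that $K(x,x)\le1$.

**Theorem 3.** *Let $P$ be uniform, $\sigma=1$, $n\ge3$ and $1\le B\le n^{1/(2\alpha)}/\log^2n$. For every $R\in[1,\infty]$,*
$$\inf_{\hat f\text{ of size }R}\ \sup_{Q\le BP,\ \|f^\star\|_{\mathcal H}\le1}\mathbb E\|\hat f-f^\star\|_Q^2\asymp B^{\frac1{2\alpha+1}}\Big(\frac{\log(e+B/R^2)}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$
*The tube estimator attains this rate.*

The upper and lower bounds are proved in Section 5.2 and Appendix B. To be rate-optimal against all target densities bounded by $B$, an estimate must therefore have a squared Sobolev norm of order $B$, although that of the truth is at most one.

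### 3.4 No radius makes constrained least squares optimal

Since optimal estimates are large, one might hope to repair least squares by enlarging its ball. Let $\mathsf M_{\rm erm}(R)$ be the supremum of the risk of $\hat f^{\rm erm}_R$ over admissible $(K,P,Q)$ and $\|f^\star\|_{\mathcal H}\le1$.

**Theorem 4.** *In the setting of Corollary 1(b),*
$$\mathsf M_{\rm erm}(1)\asymp\min\big\{1,\ Bn^{-\frac{2\beta}{2\beta+1}}\big\}.$$
*For $R<1$ we have $\mathsf M_{\rm erm}(R)\gtrsim\mathsf M_{\rm erm}(1)$, and for $1\le R<\infty$,*
$$\mathsf M_{\rm erm}(R)\gtrsim\min\Big\{1,\ B(nR^2)^{-\frac{2\beta}{2\beta+1}}+R^{\frac2{2\alpha+1}}\delta_n^2\Big\}.\tag{6}$$

The upper bound is proved in Section 5.3, and the lower bounds in Appendix C.

The first term of the sum in (6) equals $\delta_n^2(R_*/R)^{4\beta/(2\beta+1)}$. Hence the sum exceeds $\delta_n^2$ by a power of $R_*$ for every $R$. The table collects our results for $\alpha=1$, with all risks capped at one.

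| | Source decay $j^{-2}$ ($\beta=1$) | Arbitrary source ($\beta=\frac12$) |
|---|---|---|
| Minimax risk $\mathsf M(\infty)$ | $(B/n)^{2/3}$ | $(B/n)^{2/3}$ |
| Squared norm needed, $R_*^2$ | $B^{1/2}$ | $B^{2/3}n^{1/3}$ |
| Best risk in the unit ball | $(B\log B/n)^{2/3}$ | $(B\log n/n)^{2/3}$ |
| Least squares, unit ball | $B/n^{2/3}$ | $B/n^{1/2}$ |
| Least squares, best radius | $\gtrsim B^{7/9}/n^{2/3}$ | $\gtrsim B^{4/5}/n^{3/5}$ |

The example and simulations of [9] correspond to the first column. Their lower bound $B^3/n^2$ exceeds the minimax rate only when $B\gtrsim n^{4/7}$. The second column shows that least squares is polynomially sub-optimal already at $B=2$.

## 4 Shifts bounded only in covariance

Every $B$-bounded target satisfies $\Sigma_Q\preceq B\Sigma_P$. Define $\mathsf M_{\rm cov}(R)$ as in (2), with this weaker condition in place of $B$-boundedness.

**Theorem 5.** *In the setting of Corollary 1(b), let $n\ge3$ and $B\le n/(\log n)^{2\alpha+1}$. For every $R\in[1,\infty]$,*
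$$\mathsf M_{\rm cov}(R)\asymp\min\Big\{1,\ \delta_n^2+B(nR^2)^{-\frac{2\beta}{2\beta+1}}\Big\}.$$
*At $R=1$, this rate is attained by $\hat f_1^{\rm erm}$.*

The upper and lower bounds are proved in Section 5.3 and Appendix D.

The two families thus have the same minimax rate and the same critical radius, but they differ sharply below it. A covariance bound lets the target concentrate on any direction of $\mathcal H$, and then every estimator in the unit ball fails as badly as least squares. A likelihood ratio bound lets the target emphasize only points that the source already visits. The pointwise tube in (3) exploits this restriction.

## 5 Proofs

This section proves the upper bounds. We write $\mathbb E_w$ for expectation given the covariates, and $\hat\Sigma=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. We repeatedly use the Gaussian Poincaré inequality: an $\ell$-Lipschitz function of the standard Gaussian vector $w/\sigma$ has variance at most $\ell^2$. If the function is odd, its second moment is then at most $\ell^2$.

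### 5.1 Proof of Theorem 1

Put $v=\rho/B\in[0,1]$ and $\nu=\frac1n\sum_iv(x_i)\delta_{x_i}$. Then $\Sigma_\nu\preceq\hat\Sigma$ and $\mathbb E\Sigma_\nu=\Sigma_Q/B$. For vectors in $\mathbb R^n$, and for functions through their values at the $x_i$, write
$$\langle a,b\rangle_n=\frac1n\sum_ia_ib_i,\qquad\langle a,b\rangle_\nu=\frac1n\sum_iv(x_i)a_ib_i .$$
Note that $\|\cdot\|_\nu\le\|\cdot\|_n$. Set
$$\hat N=N_\nu(\lambda),\qquad\bar N=N_Q(\lambda B),\qquad W=(\Sigma_Q/B-2\Sigma_\nu)_+,\qquad\Lambda=\|W\|_{\rm op}.$$
Every $g\in\mathcal H$ satisfies
$$\|g\|_Q^2\le B\big\{2\|g\|_\nu^2+\langle g,Wg\rangle_{\mathcal H}\big\}\le B\big\{2\|g\|_\nu^2+\Lambda\|g\|_{\mathcal H}^2\big\}.\tag{7}$$

**Lemma 1.** *If $n\lambda\ge1$, then*
$$\mathbb E\Lambda\le\lambda+\bar N/n,\qquad\mathbb E\operatorname{tr}W\le3\lambda\bar N,\qquad\mathbb E\hat N\le2\bar N,\qquad\mathbb E\hat N^2\le(2\bar N+1)^2.$$
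*In addition, $\mathbb E\Lambda\lesssim(\log n)/n$ for $n\ge3$.*

Decompose $\hat f_\lambda=f_0+\zeta$, where
$$f_0=(\hat\Sigma+\lambda)^{-1}\hat\Sigma f^\star,\qquad\zeta=(\hat\Sigma+\lambda)^{-1}\frac1n\sum_iw_iK_{x_i}.$$
Put $\omega^2=\sigma^2/(n\lambda)\le1$. Spectral calculus gives
$$\|f_0\|_{\mathcal H}\le1,\qquad\|f_0-f^\star\|_{\mathcal H}\le1,\qquad\|f_0-f^\star\|_n^2\le\lambda.\tag{8}$$
It also shows that $\zeta$ is a linear function of $w/\sigma$ with operator norm at most $\omega$, and that $\mathbb E_w\|\zeta\|_{\mathcal H}^2\le\omega^2\operatorname{tr}A$. Moreover, $\zeta(x_i)=(Aw)_i$ has conditional variance $\sigma^2(A^2)_{ii}\le\sigma^2A_{ii}$. Lemma 1 with $Q=P$ and $B=1$ gives $\mathbb E\operatorname{tr}A\le2N_P(\lambda)$, which proves (4).

Next we describe the unconstrained refitting map. For $g\in\mathcal H$, let $\eta(g)\in\mathbb R^n$ have entries $\operatorname{sign}(g(x_i))(|g(x_i)|-\tau_i)_+$. Define
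$$U(g)=\arg\min_{f\in\mathcal H}\big\{\|\eta(g-f)\|_n^2+\lambda\|f\|_{\mathcal H}^2\big\},\qquad h(g)=g-U(g),\qquad r(g)=\eta(h(g)).$$
These maps are odd, and they depend on the data only through the covariates.

**Lemma 2.** *The maps $U$ and $h$ are $1$-Lipschitz on $\mathcal H$, and $\|r(g)-r(g')\|_n^2\le\lambda\|g-g'\|_{\mathcal H}^2$.*

The effect of the noise is captured by the quantity
$$V(Q)=\mathbb E\Big[\frac1n\sum_i\rho(x_i)\tau_i^2\Big]+\mathbb E\|U(\zeta)\|_Q^2,$$
whose first term equals $B\,\mathbb E\|\tau\|_\nu^2$.

**Lemma 3.** $\ \mathbb E\|\hat f_{\lambda,R}-f^\star\|_Q^2\lesssim B(\lambda+\mathbb E\Lambda)+V(Q)$.

**Lemma 4.** $\ V(Q)\lesssim\frac{\sigma^2B}{n}\big\{1+\bar N\log\big(e+\omega^2N_P(\lambda)/R^2\big)\big\}$.

Theorem 1 follows from Lemmas 1, 3 and 4, since $1/n\le\sigma^2/n\le\lambda$. It remains to prove the lemmas.

#### 5.1.1 Proof of Lemma 1

Write $S=\Sigma_Q/B$, with eigenvalues $s_1\ge s_2\ge\cdots$, and let $T=(S+\lambda)^{-1/2}(S-\Sigma_\nu)$. The operator $T$ is an average of centered i.i.d. terms. As in [2], it follows that
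$$\mathbb E\|T\|_{\rm HS}^2\le\frac1n\,\mathbb E\big[v(x_1)\|(S+\lambda)^{-1/2}K_{x_1}\|_{\mathcal H}^2\big]=\frac{\bar N}n.$$
For each $g\in\mathcal H$,
$$2\langle g,(S-\Sigma_\nu)g\rangle=2\langle(S+\lambda)^{1/2}g,Tg\rangle\le\langle g,(S+\lambda)g\rangle+\|Tg\|^2 .$$
Hence $X=S-2\Sigma_\nu-T^*T$ satisfies $X\preceq\lambda I$, and so $\Lambda\le\lambda+\|T\|_{\rm HS}^2$. We also have $X\preceq S$. By the min–max principle, the $j$th positive eigenvalue of $X$ is at most $\min\{\lambda,s_j\}$. Using (1),
$$\operatorname{tr}W\le\operatorname{tr}X_++\|T\|_{\rm HS}^2\le2\lambda\bar N+\|T\|_{\rm HS}^2.$$
Taking expectations proves the first two claims.

Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above $\lambda$. The operator $\Sigma_\nu(\Sigma_\nu+\lambda)^{-1}$ is dominated by both $I$ and $\Sigma_\nu/\lambda$, so
$$\hat N\le\operatorname{rank}\Pi+\frac1n\sum_i\frac{v(x_i)\|(I-\Pi)K_{x_i}\|_{\mathcal H}^2}{\lambda}.$$
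The right side has mean at most $2\bar N$ by (1). The summands lie in $[0,1/\lambda]$, so its variance is at most $2\bar N/(n\lambda)\le2\bar N$. This proves the next two claims.

For the last claim we use [9, Lemma 1], which rests on Minsker's inequality [10]. It states that for i.i.d. feature vectors of norm at most one, the population and empirical second-moment operators $C,\hat C$ satisfy $\hat C+u\succeq\frac12(C+u)$ with probability at least $1-(28/u)e^{-nu/16}$, provided that $nu\ge10$. For the features $\sqrt{v(x_i)}K_{x_i}$, this event is $\{\Lambda\le u\}$. Take $u=32(\log n)/n$, and use $\Lambda\le1$ on the complement. ∎

#### 5.1.2 Proof of Lemma 2

The optimality condition is $\lambda U(g)=\frac1n\sum_ir_i(g)K_{x_i}$. Let $\Delta$ denote the difference between the values of a map at $g$ and $g'$. Soft thresholding is nondecreasing and $1$-Lipschitz, so
$$\lambda\langle\Delta U,\Delta h\rangle_{\mathcal H}=\langle\Delta r,\Delta h\rangle_n\ge\|\Delta r\|_n^2\ge0.$$
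All three claims follow by expanding $\|g-g'\|_{\mathcal H}^2=\|\Delta U+\Delta h\|_{\mathcal H}^2$. This is the usual firm nonexpansiveness argument for proximal maps. ∎

#### 5.1.3 Proof of Lemma 3

Write $\hat f=\hat f_{\lambda,R}$. By (7) and (8), $\|f_0-f^\star\|_Q^2\le B(2\lambda+\Lambda)$, so it suffices to control $\hat f-f_0$.

Let $Z=\|\eta(\zeta)\|_n/\sqrt\lambda$. The function $f_0$ is feasible in (3). Comparing with it shows that both $f=\hat f$ and $f=U(\hat f_\lambda)$ satisfy
$$\|\eta(\hat f_\lambda-f)\|_n^2+\lambda\|f\|_{\mathcal H}^2\le\lambda(1+Z^2).\tag{9}$$

**Case 1: $1+Z^2\le R^2$.** By (9), $U(\hat f_\lambda)$ is feasible, and so it equals $\hat f$. Therefore
$$\hat f-f_0=U(\zeta)-b,\qquad\text{where }b=h(f_0+\zeta)-h(\zeta).$$
Since $|h(g)(x_i)-r_i(g)|\le\tau_i$ for every $g$, we have
$$|b(x_i)|\le2\tau_i+|r_i(f_0+\zeta)-r_i(\zeta)|.$$
Lemma 2 then gives $\|b\|_\nu\le2\|\tau\|_\nu+\sqrt\lambda$ and $\|b\|_{\mathcal H}\le1$. By (7),
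$$\|\hat f-f_0\|_Q^2\lesssim\|U(\zeta)\|_Q^2+B\big(\|\tau\|_\nu^2+\lambda+\Lambda\big).$$

**Case 2: $1+Z^2>R^2$.** From $\hat f-f_0=\zeta-(\hat f_\lambda-\hat f)$, we get
$$|(\hat f-f_0)(x_i)|\le2\tau_i+|\eta(\zeta)_i|+|\eta(\hat f_\lambda-\hat f)_i|.$$
Combining this with (9) and (7) yields
$$\|\hat f-f_0\|_Q^2\lesssim B\big\{\|\tau\|_\nu^2+(\lambda+\Lambda)(1+Z^2)\big\}.$$
It remains to show that $\mathbb E_w[Z^2\mathbf 1\{1+Z^2>R^2\}]$ is bounded by a constant.

A standard Gaussian $z$ satisfies $\mathbb E(|z|-\sqrt{2t})_+^2\le e^{-t}$. The choice of $t$ therefore gives
$$\mathbb E_wZ^2\le\omega^2e^{-t}\operatorname{tr}A\le R^2/4.$$
Also, $Z$ is an $\omega$-Lipschitz function of $w/\sigma$, so $\xi=|Z-\mathbb E_wZ|$ has $\mathbb E_w\xi^2\le1$. In the present case,
$$Z\le R/2+\xi\le(1+Z)/2+\xi,$$
so $Z\le1+2\xi$. The required expectation is thus at most $9$. Adding the two cases and averaging over the covariates proves the lemma. ∎

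#### 5.1.4 Proof of Lemma 4

The function $U(\zeta)$ can have a large Hilbert norm, so the last bound in (7) is too crude. We use instead that it has small variance in each fixed direction. By Lemma 2 and the Poincaré inequality, for every $g\in\mathcal H$ and $\phi\in\mathbb R^n$ depending only on the covariates,
$$\mathbb E_w\langle U(\zeta),g\rangle_{\mathcal H}^2\le\omega^2\|g\|_{\mathcal H}^2,\qquad\mathbb E_w\langle h(\zeta),g\rangle_{\mathcal H}^2\le\omega^2\|g\|_{\mathcal H}^2,\qquad\mathbb E_w\langle r(\zeta),\phi\rangle_\nu^2\le\frac{\sigma^2}n\|\phi\|_\nu^2.\tag{10}$$
Since $\Sigma_\nu\preceq\hat\Sigma$, we have $\sum_iv(x_i)A_{ii}=\operatorname{tr}(\Sigma_\nu(\hat\Sigma+\lambda)^{-1})\le\hat N$. Hence
$$\|\tau\|_\nu^2\le2t\sigma^2\hat N/n,\qquad\mathbb E_w\|\zeta\|_\nu^2\le\sigma^2\hat N/n.\tag{11}$$

Let $\hat s_j$ be the positive eigenvalues of $\Sigma_\nu$, with orthonormal eigenvectors $g_j$. The functions $\phi_j=g_j/\sqrt{\hat s_j}$ are orthonormal for $\langle\cdot,\cdot\rangle_\nu$, and
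$$\|h(\zeta)\|_\nu^2=\sum_{\hat s_j\le\lambda}\hat s_j\langle h(\zeta),g_j\rangle_{\mathcal H}^2+\sum_{\hat s_j>\lambda}\langle h(\zeta),\phi_j\rangle_\nu^2.$$
We have $\|h(\zeta)-r(\zeta)\|_\nu\le\|\tau\|_\nu$. By Bessel's inequality, the second sum is therefore at most $2\|\tau\|_\nu^2+2\sum_{\hat s_j>\lambda}\langle r(\zeta),\phi_j\rangle_\nu^2$. Applying (10) and (1), we find
$$\mathbb E_w\|h(\zeta)\|_\nu^2\le2\|\tau\|_\nu^2+4\sigma^2\hat N/n.$$
Together with (11) and $U(\zeta)=\zeta-h(\zeta)$, this gives $\mathbb E_w\|U(\zeta)\|_\nu^2\lesssim(1+t)\sigma^2\hat N/n$.

By (10), we also have $\mathbb E_w\langle U(\zeta),WU(\zeta)\rangle_{\mathcal H}\le\omega^2\operatorname{tr}W$. The first inequality in (7) and Lemma 1 now yield
$$V(Q)\lesssim\frac{\sigma^2B}n\big\{\mathbb E[(1+t)\hat N]+\bar N\big\}.$$
We may assume $N_P(\lambda)>0$, since otherwise $V(Q)=0$. The ratio $Y=\operatorname{tr}A/N_P(\lambda)$ has mean at most $2$. Since $\log(1+Y)\le\sqrt Y$,
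$$t\le\log\big(1+4\omega^2N_P(\lambda)/R^2\big)+\sqrt Y.$$
Finally, $\mathbb E[\sqrt Y\hat N]\le\sqrt2\,(2\bar N+1)$ by the Cauchy–Schwarz inequality and Lemma 1. ∎

### 5.2 Proof of the upper bound in Theorem 3

Let $L=\log(e+B/R^2)$ and $\lambda=(L/(nB))^{2\alpha/(2\alpha+1)}$, so that the claimed rate is $\lambda B$. The restriction on $B$ gives $n\lambda\ge\log n$. Hence $\mathbb E\Lambda\lesssim\lambda$ by the last claim of Lemma 1.

Rotating all covariates by a common angle preserves their law and the Gram matrix, and it rotates $U(\zeta)$ by that angle. Thus $\mathbb E[\tau_i^2\mid x_i=x]$ and $\mathbb E[U(\zeta)(x)^2]$ do not depend on $x$. It follows that $V(Q)=V(P)$ for every target $Q$.

The eigenvalues of $\Sigma_P$ are $\frac12(1+(2\pi j)^{2\alpha})^{-1}$ for $j\in\mathbb Z$. Therefore $N_P(\lambda)\lesssim\lambda^{-1/(2\alpha)}=n\lambda B/L$. Lemma 4, applied to the $1$-bounded target $P$, gives $V(P)\lesssim\lambda B$. Lemma 3 completes the proof. ∎

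### 5.3 Proof of the upper bounds in Theorems 4 and 5

Here we use only $\Sigma_Q\preceq B\Sigma_P$. Define $\Lambda$ with $v\equiv1$, so that $\Sigma_P\preceq2\hat\Sigma+\Lambda$.

**Least squares over the unit ball.** Take $\lambda=n^{-2\beta/(2\beta+1)}$. Then $N_P(\lambda)\le n\lambda$, and $\mathbb E\Lambda\le2\lambda$ by Lemma 1. Put
$$\Delta=\hat f^{\rm erm}_1-f^\star,\qquad\Gamma^2=\|\Delta\|_P^2+\lambda\|\Delta\|_{\mathcal H}^2,\qquad\Xi=\Big\|(\Sigma_P+\lambda)^{-1/2}\frac1n\sum_iw_iK_{x_i}\Big\|_{\mathcal H}.$$
Comparing the empirical risk with that of $f^\star$ gives $\|\Delta\|_n^2\le2\langle w,\Delta\rangle_n\le2\Gamma\Xi$. Since $\|\Delta\|_{\mathcal H}\le2$, it follows that $\Gamma^2\le4\Gamma\Xi+4(\Lambda+\lambda)$. As $\mathbb E\Xi^2=N_P(\lambda)/n\le\lambda$, we obtain $\mathbb E\Gamma^2\lesssim\lambda$. Hence $\mathbb E\|\Delta\|_Q^2\lesssim\min\{1,\lambda B\}$. This proves the upper bound in Theorem 4, and that in Theorem 5 when $R^2\le2$.

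**Larger radii.** For $R^2\ge2$, take $\lambda=4\max\{\delta_n^2/B,\,(nR^2)^{-2\beta/(2\beta+1)}\}$. If $\lambda B>1$, use the zero estimator. Otherwise, (4) gives $\mathbb E\|\hat f_\lambda\|_{\mathcal H}^2\le1+R^2/2\le R^2$. We have $\Sigma_Q/B+\lambda\preceq(2+\Lambda/\lambda)(\hat\Sigma+\lambda)$, and the conditional covariance of $\zeta$ is at most $(\hat\Sigma+\lambda)^{-1}/n$. With (8), these facts give
$$\mathbb E_w\|\hat f_\lambda-f^\star\|_Q^2\le(2+\Lambda/\lambda)\big\{\lambda B+BN_Q(\lambda B)/n\big\}\le2(2+\Lambda/\lambda)\lambda B.$$
The restriction on $B$ ensures $n\lambda\ge\log n$, so $\mathbb E\Lambda\lesssim\lambda$. ∎

## 6 Discussion

When the target is unknown, convexity of the model no longer guarantees that an optimal estimate can be found inside it. Under a likelihood ratio bound, optimal estimates must be large, but returning to the unit ball costs only a logarithm. Under a covariance bound, the cost is polynomial.

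Several questions remain. For least squares with $R>1$, we have proved only the lower bound (6). Our upper bounds use Gaussian noise, chiefly through symmetry and the Poincaré inequality, and we have not treated $\sigma<1$. It would also be interesting to know how many unlabeled target samples are needed to close the gap between $\mathsf M(1)$ and $\mathsf M(\infty)$.

## A Proof of the lower bound in Theorem 2

We draw $f^\star$ from a sparse prior and place the target on its support. A small target error then forces $\langle\hat f,f^\star\rangle_{\mathcal H}\approx1$. The mean of this inner product is unchanged when $f^\star$ is replaced by its posterior mean. If the posterior mean is short, the estimate must therefore be long.

### A.1 The posterior mean is short

Let $\{\psi_{lj}:l\in[k],\,j\in[m]\}$ be orthonormal in $\mathcal H$, with $\|\psi_{lj}\|_P^2\le s$. Suppose that at $P$-almost every point, at most one of these functions is nonzero. Draw $J$ uniformly from $[m]^k$, draw independent uniform signs $\varepsilon_l$, and set
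$$f^\star=k^{-1/2}\sum_{l=1}^k\varepsilon_l\psi_{lJ_l},\qquad a=\frac{ns}{k\sigma^2}.$$

**Lemma 5.** *The posterior mean $\bar f$ of $f^\star$ satisfies $\mathbb E\|\bar f\|_{\mathcal H}^2\le(e^{4a}-1)/m$. If this bound is at most $1/(4R^2)$, then every estimator of size $R$ has $\mathbb E(1-\langle\hat f,f^\star\rangle_{\mathcal H})^2\ge1/4$.*

*Proof.* Given the covariates, the likelihood factorizes over $l$. Fix $l$, drop it from the notation, and put
$$a_j=\frac{\sum_i\psi_j(x_i)^2}{k\sigma^2},\qquad z_j=\frac{\sum_i\psi_j(x_i)y_i}{\sigma^2\sqrt k},\qquad\bar a=\frac1m\sum_ja_j.$$
Let $\mathbb E_0$ denote conditional expectation under pure noise, for which $z_j\sim N(0,a_j)$. The likelihood ratio of the choice $(\varepsilon,j)$ is $\exp(\varepsilon z_j-a_j/2)$. By Jensen's inequality, its average over all choices satisfies
$$\mathcal L=\frac1m\sum_je^{-a_j/2}\cosh z_j\ge e^{-\bar a/2}.$$
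The posterior mean of $\varepsilon\mathbf 1\{J=j\}$ is $e^{-a_j/2}\sinh(z_j)/(m\mathcal L)$. Its conditional second moment is
$$\mathbb E_0\Big[\frac{e^{-a_j}\sinh^2z_j}{m^2\mathcal L}\Big]\le\frac{e^{\bar a/2}\sinh a_j}{m^2}\le\frac{e^{a_j+\bar a/2}-1}{m^2}.$$
Since $|\psi_j|\le1\le\sigma$, the exponent $a_j+\bar a/2$ is a sum of $n$ i.i.d. variables in $[0,3/2]$, with total mean at most $3a/2$. On this interval $e^x\le1+2.4x$, so $\mathbb Ee^{a_j+\bar a/2}\le e^{4a}$. Summing over the $km$ coefficients, each with weight $1/k$, proves the first claim.

For the second claim,
$$\mathbb E\langle\hat f,f^\star\rangle_{\mathcal H}=\mathbb E\langle\hat f,\bar f\rangle_{\mathcal H}\le R\,(\mathbb E\|\bar f\|_{\mathcal H}^2)^{1/2}\le1/2,$$
and Jensen's inequality applies. ∎

**Lemma 6.** *Suppose also that for each $J\in[m]^k$ there is a target $Q_J$ with*
$$\|f\|_{Q_J}^2\ge\gamma\sum_l\langle f,\psi_{lJ_l}\rangle_{\mathcal H}^2\qquad\text{for all }f\in\mathcal H.$$
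*If $a\le\frac1{32}\log(e+m/R^2)$, then every estimator of size $R$ has risk at least $\gamma/4$ for some $Q_J$ and some $f^\star$ in the unit ball.*

*Proof.* Put $x=m/R^2$. If $x\ge1$, then $4a\le\frac14\log(1+x)\le\log(1+x/4)$, so the second claim of Lemma 5 applies. Since $f^\star$ is a unit vector in the span of the $\psi_{lJ_l}$,
$$\|\hat f-f^\star\|_{Q_J}^2\ge\gamma\langle\hat f-f^\star,f^\star\rangle_{\mathcal H}^2=\gamma\big(1-\langle\hat f,f^\star\rangle_{\mathcal H}\big)^2.$$
Averaging over the prior gives the result.

If $x<1$, fix $J=(1,\dots,1)$ and apply Lemma 5 to the functions $\psi_{l1}$ alone, so that $m=1$. The posterior mean minimizes the mean squared error of the coefficients. The average risk of any estimator is thus at least $\gamma(1-\mathbb E\|\bar f\|_{\mathcal H}^2)\ge\gamma(2-e^{4a})\ge\gamma/4$. ∎

### A.2 Constructing the instance

Suppose that $\Sigma_\nu$ has rank at most $d(u_0)$ and norm at most $u_0\le1$. The two monotonicity properties of a profile then give
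$$N_\nu(u)\le d(u_0)\min\{1,u_0/u\}\le d(u)\qquad\text{for all }u\le1.\tag{12}$$
The same holds with $D$ in place of $d$.

Fix $\lambda\le1/B$, a number $s\le\lambda/2$, and an integer $p\le D(\lambda)$. On $\{0,1,\dots,p\}$, take the kernel $K(i,j)=\mathbf 1\{i=j\ne0\}$. The indicators of the nonzero sites form an orthonormal basis of $\mathcal H$. Let $P$ put mass $s$ on each nonzero site, and the remaining mass at $0$. For a set $I\subset[p]$ with $|I|\le d(\lambda B)$, let $Q_I$ put mass $Bs$ on each site of $I$, and the remaining mass at $0$.

Both $ps$ and $Bs|I|$ are at most $1/2$, so these are probability measures. Since $P(\{0\})\ge1/2\ge1/B$, each $Q_I$ is $B$-bounded. By (12), $(K,P)$ and all the $Q_I$ are admissible.

### A.3 Completing the proof

Take
$$\lambda=\lambda_R,\qquad s=\lambda/128,\qquad k=\lfloor d(\lambda B)\rfloor,\qquad m=\lfloor D(\lambda)/k\rfloor,\qquad p=km.$$
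Here $m\ge1$ because $d(\lambda B)\le D(\lambda)$. Split the sites into $k$ groups of size $m$, and let $Q_J$ be the target $Q_I$ for the set $I$ of sites selected by $J$. The first hypothesis of Lemma 6 holds with $\gamma=Bs$.

It remains to check the condition on $a$. If $n\lambda\le k\sigma^2$, then $a\le1/128$. Otherwise $\sigma^2D(\lambda)/(n\lambda)\le D(\lambda)/k\le2m$, and (5) gives
$$a\le\frac{d(\lambda B)}{128k}\log(e+2m/R^2)\le\frac1{32}\log(e+m/R^2).$$
In both cases, Lemma 6 yields $\mathsf M(R)\ge B\lambda_R/512$. ∎

## B Proof of the lower bound in Theorem 3

Let $m=\lfloor B\rfloor$ and $L=\log(e+B/R^2)$, so that $L\le2\log(e+m/R^2)$. Divide the circle into $p=km$ equal arcs, arranged in $k$ groups of size $m$. Fix a nonzero smooth function with compact support in $(0,1)$. Rescale it to each arc and normalize it in $\mathcal H$. This gives orthonormal functions $\psi_{lj}$ with $\|\psi_{lj}\|_P^2\le c_1p^{-2\alpha}=:s$.

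Integration by parts shows that $\langle f,\psi_{lj}\rangle_{\mathcal H}=\int f\chi_{lj}$, where
$$\chi_{lj}=2\big(\psi_{lj}+(-1)^\alpha\psi_{lj}^{(2\alpha)}\big).$$
The function $\chi_{lj}$ is supported on the same arc, and $\|\chi_{lj}\|_P^2\le c_2p^{2\alpha}$. Let $Q_J$ be uniform on the $k$ arcs selected by $J$. Its density there is $m\le B$. By the Cauchy–Schwarz inequality on each arc, the first hypothesis of Lemma 6 holds with $\gamma=mp^{-2\alpha}/c_2$.

Put $p_0=(nB/L)^{1/(2\alpha+1)}$ and $k=\lceil Cp_0/m\rceil$, where $C\ge1$ is a constant. The restriction on $B$ implies $p_0\gtrsim B$, so $p\asymp Cp_0$. Moreover,
$$a=c_1nmp^{-2\alpha-1}\le c_1C^{-2\alpha-1}L.$$
For $C$ large enough, depending only on $\alpha$, Lemma 6 applies. It gives the lower bound $\gamma/4\asymp Bp_0^{-2\alpha}$, which is the stated rate. ∎

## C Proof of the lower bounds in Theorem 4

By Corollary 1, $\mathsf M_{\rm erm}(R)\ge\mathsf M(\infty)\gtrsim B/n$. Any lower bound of order $B/n$ or smaller therefore needs no further proof.

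### C.1 A useful event

Both instances below have $p\ge2$ nonzero sites, each with the same expected number $\bar n\ge64$ of observations. Let $n_j$ be the count at site $j$. Write the sum of the noise variables at that site as $\sqrt{n_j}z_j$, where the $z_j$ are independent standard Gaussians given the covariates.

Call $j$ *good* if $n_j\in[\bar n/2,2\bar n]$. By Chebyshev's inequality, a site fails to be good with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$, site $1$ and at least half of the other sites are good. By the Paley–Zygmund inequality, a chi-squared variable exceeds half its mean with probability at least $1/12$. Hence the event
$$\mathcal A=\Big\{\text{site 1 is good},\quad z_1\le0,\quad\sum_{j\ge2\text{ good}}z_j^2\ge p/8\Big\}$$
has probability at least $1/32$.

### C.2 Small radii cause bias

Let $R\ge1$ and $\lambda=\min\{1/B,\,(nR^2)^{-2\beta/(2\beta+1)}\}$, so that $n\lambda R^2\le D(\lambda)$. We show that $\mathsf M_{\rm erm}(R)\gtrsim\lambda B$.

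Use the instance of Section A.2 with $s=\lambda/1024$, $p=\lfloor D(\lambda)\rfloor$ and $I=\{1\}$. Let $f^\star$ be the indicator of site $1$. We may assume that $\bar n=ns\ge64$, since otherwise $\lambda B\lesssim B/n$. This also ensures $p\ge2$.

On $\mathcal A$, the KRR estimate with parameter $2s$ satisfies
$$\|\hat f_{2s}\|_{\mathcal H}^2\ge\sum_{j\ge2\text{ good}}\frac{n_jz_j^2}{(n_j+2\bar n)^2}\ge\frac p{256\,\bar n}\ge2R^2.$$
The norm of KRR is nonincreasing in its parameter. By Lagrangian duality, $\hat f^{\rm erm}_R$ is therefore the KRR estimate for some parameter larger than $2s$. Since $z_1\le0$,
$$\hat f^{\rm erm}_R(1)\le\frac{n_1}{n_1+2\bar n}\le\frac12.$$
The loss on $\mathcal A$ is thus at least $Bs/4$, as required. The same argument, with the instance built for $R=1$, applies to every radius below one.

### C.3 Large radii cause variance

Let $p_0=\min\{(R^2n/B)^{1/(2\alpha+1)},\,n/(64B)\}$. We show that
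$$\mathsf M_{\rm erm}(R)\gtrsim Bp_0/n\asymp\min\{1,R^{2/(2\alpha+1)}\delta_n^2\}.$$
We may assume that $p=\lfloor p_0\rfloor\ge2$. On $\{0,\dots,p\}$, take $K(i,j)=p^{1-2\alpha}\mathbf 1\{i=j\ne0\}$. Let $Q$ be uniform on $[p]$, and let $P=Q/B+(1-1/B)\delta_0$. The operator $\Sigma_Q$ has $p$ eigenvalues equal to $p^{-2\alpha}$, and $\Sigma_P\preceq\Sigma_Q$. The instance is therefore admissible by (12). Take $f^\star=0$, and note that $\bar n=n/(Bp)\ge64$.

If $\|\hat f_R^{\rm erm}\|_{\mathcal H}=R$, the loss equals $R^2p^{-2\alpha}\ge Bp/n$. Otherwise the estimate is an unconstrained minimizer, with value $z_j/\sqrt{n_j}$ at each good site. Its loss on $\mathcal A$ is then at least $1/(16\bar n)=Bp/(16n)$. Together with Section C.2, this proves (6). ∎

## D Proof of the lower bound in Theorem 5

We have $\mathsf M_{\rm cov}(R)\ge\mathsf M(\infty)\gtrsim\delta_n^2$. For the second term, let $R<\infty$ and set
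$$\lambda=\min\{1/B,\,(nR^2)^{-2\beta/(2\beta+1)}\},\qquad p=\lfloor D(\lambda)\rfloor,\qquad s=\lambda/64.$$
Take the linear kernel on the Euclidean unit ball of $\mathbb R^p$. Let $P$ put mass $s$ on each standard basis vector, and the remaining mass at the origin. This source is admissible by (12).

Apply Lemma 5 to the coordinate functions, with $k=p$ and $m=1$. Then $f^\star=\langle\theta,\cdot\rangle$, where $\theta$ is uniform on $\{\pm p^{-1/2}\}^p$. Since $n\lambda R^2\le D(\lambda)\le2p$, we have $a\le1/(32R^2)$. Hence $e^{4a}-1\le8a\le1/(4R^2)$.

Let $Q_\theta$ put mass $Bs$ at $\theta$, and the remaining mass at the origin. Then $\Sigma_{Q_\theta}=Bs\,\theta\theta^\top\preceq B\Sigma_P$, and $N_{Q_\theta}\le1\le d$. The loss under $Q_\theta$ is exactly $Bs(1-\langle\hat f,f^\star\rangle_{\mathcal H})^2$. By Lemma 5, its mean is at least $\lambda B/256$ for every estimator of size $R$. ∎
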